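\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{\textbf{Faster Optimal Cuts on the Real Line\\[.5ex] and in Tree-Like Metrics}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Karpinski, Lingas and Sledneu solved geometric MAX-CUT for $n$ points on the real line in $O(n^4)$ time, and earlier work on clustering gives $O(n\log n)$. We solve it in $O(n)$ time on unsorted input, using unit-cost arithmetic with the floor function. We prove that algebraic computation trees, which lack this function, need $\Omega(n\log n)$ steps to compute the optimal value. For maximum cuts of the line into $r$ parts, we lower the known bound of $O(r^2n^5)$ to $O(r^2n^3\log n)$. For two parts, we also give faster algorithms in tree metrics and polynomial algorithms in a larger class of graph metrics that includes all cacti. Finally, we show that MAX-CUT and MAX-BISECTION are NP-hard in shortest-path metrics of treewidth two, which answers a question of the same authors.
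\end{abstract}

\section{Introduction}

Metric MAX-CUT and the related bisection problems are NP-hard and have polynomial time approximation schemes~\cite{FK,FKK}. Karpinski, Lingas and Sledneu~\cite{KLS} solved them exactly on the real line in $O(n^4)$ time. In~\cite{KLS2} they treated tree metrics, in $O(n^5)$ time for multisets and $O(n^4)$ time for sets, and asked for the complexity of the maximization problems in graphs of bounded treewidth.

For the line, more can be found in the clustering literature. Boros and Hammer~\cite{BH} showed that optimal partitions are \emph{nested}; see also~\cite{BHw}. From this, Hansen, Jaumard and Simeone~\cite{HJS} derived an $O(r^2n^5)$ algorithm for maximum cuts into $r$ parts and a linear one for two parts. We read the latter bound as excluding the time for sorting; by Theorem~\ref{th:lower}, an algorithm limited to arithmetic and comparisons cannot be linear otherwise. Gonzalez and Murayama~\cite{GM} gave algorithms and lower bounds for balanced cuts in dimension one, and we claim no novelty for bisections of the line.

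In this paper we improve on the bounds of \cite{HJS,KLS,KLS2}, which are the best known to us.
\begin{itemize}
\item MAX-CUT on the line does not require sorting. With the floor function it takes $O(n)$ time, while computing its value in the algebraic model takes $\Theta(n\log n)$ time (Theorems~\ref{th:linear} and~\ref{th:lower}).
\item A maximum cut of the line into $r$ parts can be found in $O(r^2n^3\log n)$ time (Theorem~\ref{th:many}).
\item In tree metrics, the minimization problems take $O(n\log^2n)$ time, MAX-BISECTION takes $O(n^2)$ time and MAX-CUT takes $O(n^3)$ time. A truly subquadratic algorithm for either of the last two would give one for $(\min,+)$-convolution (Theorems~\ref{th:tree} and~\ref{th:conv}).
\item The two-part problems remain polynomial if every block of the graph consists of a bounded number of parallel paths. Without that bound the maximization problems are NP-hard, already at treewidth two. MIN-BISECTION is NP-hard at treewidth five (Theorems~\ref{th:theta}--\ref{th:minhard}).
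\end{itemize}
Both algorithms for the line use exchange arguments to relate an optimal solution to the lengths of the gaps at its boundaries.

\section{Preliminaries and General Setting}

Let $P$ be a multiset of $n$ points in a metric space. The \emph{value} of a partition of $P$ is the sum of the distances over all pairs lying in different parts. Its \emph{cost} is the sum over the remaining pairs. MAX-$r$-CUT asks for a partition into at most $r$ parts of maximum value, or equivalently of minimum cost. MAX-CUT is the case $r=2$. In $(k,n-k)$ MAX-PARTITION and MIN-PARTITION we maximize or minimize the value over partitions into $k$ \emph{red} and $n-k$ \emph{blue} points. The BISECTION problems are the case $k=n/2$. An algorithm has to report an optimal partition and its value.

Arithmetic operations and comparisons have unit cost. The floor function is used only in Theorem~\ref{th:linear}. In a graph metric, $P$ is a multiset of vertices of a connected graph with $O(n)$ vertices and nonnegative edge lengths, and $d$ is the shortest-path distance.

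On the line, we denote the elements by $x_1\le\dots\le x_n$, identify them with their indices, and put $g_t=x_{t+1}-x_t$. The algorithm is not given this order. An \emph{interval} is a set of consecutive indices. The next lemma is a form of the nestedness property of~\cite{BH,BHw}. We prove it for completeness.

\begin{lemma}\label{lem:int}
On the line, some optimal solution of $(k,n-k)$ MAX-PARTITION has an interval of size $\max(k,n-k)$ as a part. If the reals are distinct, then every optimal solution does.
\end{lemma}

\begin{proof}
Let $s_t=1$ on a largest part and $s_t=-1$ on the other part. Put $D=\sum_t s_t\ge0$ and $e_t=s_1+\dots+s_t-D/2$. The $t$-th gap is spanned by $\frac12\bigl(t(n-t)-(D/2+e_t)(D/2-e_t)\bigr)$ separated pairs. So the value is $\frac12\sum_t g_te_t^2$ plus a term that is constant for fixed $k$.

If $D=0$, then $|e_t|\le\min(t,n-t)$, and equality holds for all $t$ exactly for the cut at the median.

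If $D>0$, then $e_0<0<e_n$. Let $m$ be the first index with $e_m>0$, so that $s_m=1$. Rearrange the signs before $m$ so that the minus signs come first, and those after $m$ so that the minus signs come last. The plus signs now form an interval. Let $e'_t$ be the new values. For $t<m$ we have $e'_t\le e_t\le0$. For $t\ge m$ we have
\[
e'_t=\min(e_m+t-m,\;e_n+n-t)\ge e_t,\qquad
-e_t\le\min(-e_m+t-m,\;-e_n+n-t)<e'_t .
\]
Thus $|e'_t|\ge|e_t|$ for all $t$, with equality only if $e'_t=e_t$. Both claims follow.
\end{proof}

\section{The Algorithm}

By Lemma~\ref{lem:int} we are looking for the two ends of an interval. We show that one end lies in a long gap, so it is exposed when the points are distributed into short buckets. Buckets are used in this way in Gonzalez's maximum gap algorithm (see~\cite{PS}). The other end may lie inside a crowded bucket. It is, however, given by an explicit threshold that depends on the first end. Different thresholds fall into different buckets, so each bucket has to be searched only once.

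Translate the input so that $\sum_tx_t=0$. We may assume that $\Delta=x_n-x_1>0$, and we put $\delta=\Delta/n^3$. Let
\[
C(i)=-(x_1+\dots+x_i)=x_{i+1}+\dots+x_n .
\]
From $(n-1)x_1+x_n\le0$ we get $C(1)\ge\Delta/n$, and likewise $C(n-1)\ge\Delta/n$. Since $C$ is concave,
\begin{equation}\label{eq:C}
C(i)\ge\Delta/n\qquad(1\le i\le n-1).
\end{equation}
The cut that separates $\{i+1,\dots,j\}$ from the rest has value
\begin{align}
F(i,j)&=(i+j-n)\bigl(C(i)-C(j)\bigr)+(j-i)\bigl(C(i)+C(j)\bigr)\notag\\
&=(2j-n)\,C(i)+(n-2i)\,C(j).\label{eq:F}
\end{align}
For $i<n/2$, define $\tau(i)=2C(i)/(n-2i)$, and let $j(i)$ be the number of elements that are at most $\tau(i)$.

\begin{lemma}\label{lem:thr}
Let $1\le i<n/2$ and $x_i<0$. Then $j(i)\ge i$, and $F(i,j)$ is maximized by $j=j(i)$. Moreover, $\tau(i)-\tau(i')>\delta$ for $1\le i'<i$.
\end{lemma}

\begin{proof}
The first claims follow from $x_i<0<\tau(i)$ and
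\begin{equation}\label{eq:step}
F(i,j+1)-F(i,j)=(n-2i)\bigl(\tau(i)-x_{j+1}\bigr).
\end{equation}
Since $x_i<0$, we have $C(i)\ge C(i')\ge\Delta/n$. Hence
\[
\tau(i)-\tau(i')\ge\frac{2\Delta}{n}\Bigl(\frac1{n-2i}-\frac1{n-2i'}\Bigr)\ge4\delta.\qedhere
\]
\end{proof}

The \emph{mean cut} separates the positive elements from the others. Its value is $n\max_tC(t)$.

\begin{lemma}\label{lem:gap}
If the mean cut is not a maximum cut, then some maximum cut is given by an interval $\{i+1,\dots,j\}$ with $1\le i<n/2<j\le n-1$, $x_i<0<x_{j+1}$ and $\max(g_i,g_j)>\delta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:int}, there is an optimal interval with $j-i\ge n/2$. Since $F(0,j)=nC(j)$ and $F(i,n)=nC(i)$, we have $i\ge1$ and $j\le n-1$. Therefore $i<n/2<j$. Optimality, (\ref{eq:step}) and (\ref{eq:C}) give $x_{j+1}\ge\tau(i)\ge2\Delta/n^2$. By symmetry, $x_i\le-2\Delta/n^2$.

Now shift the interval by one position in either direction. By optimality and (\ref{eq:F}),
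\begin{align*}
0&\ge F(i-1,j-1)+F(i+1,j+1)-2F(i,j)\\
&=4(x_{j+1}-x_i)-(2j-n+2)\,g_i-(n-2i+2)\,g_j .
\end{align*}
The factors $2j-n+2$ and $n-2i+2$ are at most $n$, so $g_i+g_j\ge16\delta$.
\end{proof}

\begin{theorem}\label{th:linear}
With unit-cost arithmetic and the floor function, MAX-CUT and MAX-BISECTION for an unsorted multiset of $n$ reals are solvable deterministically in $O(n)$ time.
\end{theorem}

\begin{proof}
MAX-BISECTION is solved by the cut at the median, which is found by linear time selection. We turn to MAX-CUT.

Give each $y\in[x_1,x_n]$ the key $\lfloor(y-x_1)/\delta\rfloor\in\{0,\dots,n^3\}$. Radix sort in base $n$ groups the elements into buckets of equal key and orders the nonempty buckets in $O(n)$ time. Compute the maximum of each bucket, and the prefix counts and prefix sums over the buckets.

Call $i$ a \emph{candidate} if $1\le i<n/2$, $x_i<0$, and $\{1,\dots,i\}$ is a union of buckets. For each candidate we know $x_i$, $C(i)$ and $\tau(i)$. If $\tau(i)>x_n$, then $j(i)=n$. By Lemma~\ref{lem:thr}, the remaining thresholds have strictly increasing keys. Merge these keys with the list of buckets. Then $j(i)$ and $C(j(i))$ are obtained from the prefix data and one scan of the bucket with the key of $\tau(i)$, if that bucket is nonempty. No bucket is scanned twice. Hence all values $F(i,j(i))$ are found in $O(n)$ time. The corresponding part is $\{y\in P:x_i<y\le\tau(i)\}$.

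Run this procedure on $P$ and on $-P$, and return the best among the cuts found and the mean cut. Suppose that the mean cut is not optimal, and take $i,j$ from Lemma~\ref{lem:gap}. If $g_i>\delta$, then $i$ is a candidate for $P$. If $g_j>\delta$, then $n-j$ is a candidate for $-P$. In both cases Lemma~\ref{lem:thr} shows that a maximum cut is found.
\end{proof}

If the inputs are integers that fit in a machine word, all numbers above are fractions of $O(1)$ words. So the bound also holds on the word RAM with multiplication and division.

After sorting, no floor function is needed: each $j(i)$ is found by binary search, and MAX-CUT takes $O(n\log n)$ time. The same bound holds for prescribed sizes. For MAX-PARTITION, evaluate (\ref{eq:F}) on all intervals of size $\max(k,n-k)$. For MIN-PARTITION, note that a part $y_1\le\dots\le y_m$ has cost $\sum_s(2s-1-m)y_s$, and that no other assignment of these coefficients gives more. The total cost is therefore maximized by matching the coefficients of both parts to the points in sorted order.

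We now show that for MAX-CUT the logarithm cannot be avoided in the algebraic model. We use the theorem of Ben-Or~\cite{BO}: an algebraic computation tree that decides membership in a subset of $\mathbb R^h$ with $N$ connected components has depth $\Omega(\log N-h)$.

\begin{theorem}\label{th:lower}
For even $n$, every algebraic computation tree that computes the value of a maximum cut of $n$ unsorted reals has depth $\Omega(n\log n)$.
\end{theorem}

\begin{proof}
Let $n=2h\ge4$ and $Z=h(h-1)$. For a nonnegative $b\in\mathbb R^h$ with sum $Z$, let $P_b$ consist of $0,-2,\dots,-2(h-1)$ and $b_1,\dots,b_h$. Its sum is zero. For $0\le\alpha,\beta\le h$, put $U(\alpha)=C(h-\alpha)=Z-\alpha(\alpha-1)$ and $V_b(\beta)=C(h+\beta)$. The latter is the sum of the $h-\beta$ largest entries of $b$. By Lemma~\ref{lem:int} and (\ref{eq:F}), the maximum cut value is $\max_{\alpha,\beta}\bigl(2\beta U(\alpha)+2\alpha V_b(\beta)\bigr)$. It is at most $2hZ$ if and only if, for all $\beta$,
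\[
V_b(\beta)\le V(\beta):=\min_{\alpha\in\{1,\dots,h\}}\frac{hZ-\beta U(\alpha)}{\alpha}
=\min_{\alpha\in\{1,\dots,h\}}\Bigl(\frac{(h-\beta)Z}{\alpha}+\beta(\alpha-1)\Bigr).
\]
The function $V$ is concave and nonincreasing, with $V(0)=Z$ and $V(h)=0$. So the numbers $b^*_\beta=V(\beta-1)-V(\beta)$ are nonnegative and nondecreasing, they sum to $Z$, and $V_{b^*}=V$.

Let $Y$ be the set of nonnegative $b$ with sum $Z$ such that $\|b\|_2=\|b^*\|_2$ and the maximum cut value of $P_b$ is at most $2hZ$. Given that value, membership in $Y$ is decided in $O(n)$ further steps. The set $Y$ contains all permutations of $b^*$. Conversely, let $b\in Y$ be nondecreasing. Summation by parts gives
\[
0=\|b^*\|_2^2-\|b\|_2^2=\|b^*-b\|_2^2+2\sum_{\beta=1}^{h-1}(b_{\beta+1}-b_\beta)\bigl(V(\beta)-V_b(\beta)\bigr).
\]
All terms are nonnegative, so $b=b^*$. Thus $Y$ consists exactly of the permutations of $b^*$.

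It remains to count them. For $\beta\ge h/2$, every minimizer $\alpha$ in $V(\beta)$ is within distance $1$ of $\rho(\beta)=\sqrt{(h-\beta)Z/\beta}<h$. Since $\beta^3(h-\beta)<h^4/9$,
\[
-\rho'(\beta)=\frac{h\sqrt Z}{2\sqrt{\beta^3(h-\beta)}}>\frac{3\sqrt Z}{2h}>1\qquad(0<\beta<h).
\]
Suppose that $b^*_\beta=b^*_{\beta+1}$ with $h/2+1\le\beta\le h-1$. Then $V$ is affine on $\{\beta-1,\beta,\beta+1\}$, so a minimizer for $\beta$ is also one for $\beta\pm1$. This gives $\rho(\beta-1)-\rho(\beta+1)\le2$, a contradiction. Hence $b^*$ has at least $\lfloor h/2\rfloor$ distinct entries, and $Y$ has at least $\lfloor h/2\rfloor!$ components.
\end{proof}

\section{The Algorithm for Many Parts}

Our dynamic program for MAX-$r$-CUT grows each part from its middle outwards. This alone gives $O(r^2n^4)$ time. The expensive steps are those in which a part jumps over other parts. We show that the solution inside such a jump nearly determines how many elements the growing part has at that moment. On average, only $O(\log n)$ sizes have to be tried.

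Sort the input. We may assume that it has more than $r$ distinct reals, since otherwise the optimal cost is zero. Let $\gamma>0$ be the $r$-th largest of the gaps $g_t$. Cutting at the $r-1$ largest gaps shows that the optimal cost is at most $n^3\gamma$. There are also $r+1$ elements at pairwise distance at least $\gamma$.

A partition is \emph{nested} if there are no indices $a<b<a'<b'$ with $a,a'$ in one part and $b,b'$ in another. For distinct reals every optimal partition is nested, by Lemma~\ref{lem:int} applied to the union of any two parts. Replacing $x_t$ by $x_t+\varepsilon t$ and letting $\varepsilon\to0$, we see that a nested optimum always exists.

For a part $A$, put $f_A(y)=\sum_{a\in A}|y-x_a|$. In an optimal partition no element gains by changing its part, so
\begin{equation}\label{eq:local}
f_A(x_t)\le f_B(x_t)\qquad\text{for all parts $A,B$ and all $t\in A$.}
\end{equation}
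If $i<j$ are successive elements of $A$, their \emph{slope} is the integer $c=|A\cap[1,i]|-|A\cap[j,n]|$. It satisfies $f_A(x_j)-f_A(x_i)=c\,(x_j-x_i)$. If $j>i+1$, we call $\{i+1,\dots,j-1\}$ a \emph{hole} of $A$. In a nested partition, every hole is a union of parts.

\begin{lemma}\label{lem:hole}
In an optimal partition, let $\{i+1,\dots,j-1\}$ be a hole of $A$ that is a union of parts. Let $c$ be the slope of $i,j$, and let $B$ and $B'$ be the parts containing $i+1$ and $j-1$. Then
\begin{gather}
\gamma/n^2\le x_j-x_i\le n^3\gamma,\label{eq:len}\\
\bigl|c\,(x_j-x_i)-f_{B'}(x_{j-1})+f_B(x_{i+1})\bigr|\le n\,(g_i+g_{j-1}).\label{eq:slope}
\end{gather}
\end{lemma}

\begin{proof}
The length $\ell=x_j-x_i$ is at most the cost, which gives the upper bound in (\ref{eq:len}). By (\ref{eq:local}), $f_A(x_i)\le f_B(x_i)\le|B|\ell$. Merging $A$ and $B$ therefore raises the cost by
\[
\sum_{b\in B}f_A(x_b)\le|B|\bigl(f_A(x_i)+|A|\ell\bigr)\le n^2\ell .
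\]
After the merge there are fewer than $r$ parts, and one of them contains two elements at distance at least $\gamma$. Making one of these a singleton saves at least $\gamma$. By optimality, $n^2\ell\ge\gamma$.

The functions $f_A$ and $f_B$ are $n$-Lipschitz. Applying (\ref{eq:local}) to $i+1$ and to $i$, we get
\[
f_B(x_{i+1})-ng_i\le f_A(x_{i+1})-ng_i\le f_A(x_i)\le f_B(x_i)\le f_B(x_{i+1})+ng_i .
\]
Symmetrically, $|f_A(x_j)-f_{B'}(x_{j-1})|\le ng_{j-1}$. Subtraction gives (\ref{eq:slope}).
\end{proof}

We use three tables. Each finite entry is the cost of a partition into at most $q\le r$ parts, which is stored by pointers:
\begin{itemize}
\item for $S(i,j,q)$, a partition of $\{i,\dots,j\}$;
\item for $T(i,j,m,q)$, a partition of $\{i,\dots,j\}$ with $i$ and $j$ in a common part of size $m$;
\item for $H(i,j,m,q)$, a partition of $\{i+1,\dots,j\}$ with $j$ in a part of size $m$.
\end{itemize}
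A quadruple of integers $(i,j,q,c)$ with $|c|\le n$ is \emph{admissible} in two cases. The first is $j=i+1$. The second is that $j>i+1$, the entry $S(i+1,j-1,q)$ is finite, and (\ref{eq:len}) and (\ref{eq:slope}) hold with $B,B'$ taken from the partition stored for that entry.

Put $S(i,i-1,q)=0$ for $q\ge0$, and $T(i,i,1,q)=0$ for $q\ge1$. For $m,q\ge1$, evaluate the following in order of increasing $j-i$, the first three lines only for $i<j$:
\begin{align*}
T(i,j,2,q)&=x_j-x_i+S(i+1,j-1,q-1),\\
H(i,j,m,q)&=\min\bigl[S(i+1,t-1,q')+T(t,j,m,q-q')\bigr],\\
T(i,j,m+2,q)&=(m+1)(x_j-x_i)+\min\bigl[H(i,t,m,q-q')+S(t+1,j-1,q')\bigr],\\
S(i,j,q)&=\min\bigl[\min\nolimits_{m}T(i,t,m,q')+S(t+1,j,q-q')\bigr].
\end{align*}
The outer minima range over $t$ and $0\le q'\le q$. In the second line, $i<t\le j$ and $(i,t,q',-m)$ must be admissible. In the third, $i<t<j$ and $(t,j,q',m)$ must be admissible. In the fourth, $i\le t\le j$. All other entries and all empty minima are $\infty$.

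\begin{lemma}\label{lem:dp}
The entry $S(1,n,r)$ is the optimal cost.
\end{lemma}

\begin{proof}
Adding $i$ and $j$ to a part of $m$ elements that lie between them raises its cost by $(m+1)(x_j-x_i)$. Hence every finite entry is the cost of a partition of the stated kind.

Fix a nested optimum $\Pi$. We claim that if $\{i,\dots,j\}$ is a union of $q$ parts of $\Pi$, then $S(i,j,q)$ is at most their total cost. We use induction on the size of the interval, the empty case being clear. Let $A$ be the part containing $i$, and let $t$ be its last element. The holes of $A$ and the interval $\{t+1,\dots,j\}$ are smaller unions of parts, so the claim holds for them.

Consider a hole of $A$ that consists of $q'$ parts of $\Pi$. Replace these parts by the partition stored in $S$ for the hole and $q'$. The result is again optimal and still has $A$ as a part. Apply Lemma~\ref{lem:hole} to it. We conclude that the two elements of $A$ bounding the hole, the number $q'$ and the slope form an admissible quadruple.

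Now build $A$ from its one or two central elements. When the $m$ central elements are in place, equally many remain on each side. So the next step to the left has slope $-m$, and the next step to the right has slope $m$. The recurrences thus allow all these steps, and the last recurrence appends $\{t+1,\dots,j\}$. This proves the claim.
\end{proof}

\begin{theorem}\label{th:many}
For $r\le n$, MAX-$r$-CUT on the real line is solvable in $O(r^2n^3\log n)$ time.
\end{theorem}

\begin{proof}
We count the admissible quadruples with a fixed $q$. There are $O(n^2)$ with $j=i+1$. Any other pair $i,j$ must satisfy (\ref{eq:len}), and by (\ref{eq:slope}) it allows at most
\[
1+2n\,\frac{g_i+g_{j-1}}{x_j-x_i}
\]
values of $c$. Fix $j$ and $\lambda>0$, and consider the indices $i$ with $\lambda/2<x_j-x_i\le\lambda$. Their gaps are nonoverlapping pieces of $[x_j-\lambda,x_j]$, so their ratios $g_i/(x_j-x_i)$ sum to at most $2$. The range (\ref{eq:len}) is covered by $O(\log n)$ such classes. The ratios $g_{j-1}/(x_j-x_i)$ are summed in the same way with $i$ fixed. Hence there are $O(n^2\log n)$ admissible quadruples for each $q$.

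For each entry of $S$ we recover the stored partition and list the admissible values of $c$ in $O(n)$ time. In the second and third recurrences, each admissible quadruple is combined with $O(n)$ choices of the other endpoint and $O(r)$ choices of the total number of parts. This takes $O(r^2n^3\log n)$ time. If the minima over $m$ are stored, all remaining work takes $O(r^2n^3)$ time. Correctness follows from Lemma~\ref{lem:dp}.
\end{proof}

\section{Tree Metrics}

We return to two parts. As in~\cite{KLS2}, we charge the value of a cut to the edges of the tree. Once $k$ is fixed, two standard devices apply: counting pairs of leaves, and merging the increments of convex sequences.

\begin{theorem}\label{th:tree}
In tree metrics, $(k,n-k)$ MIN-PARTITION is solvable in $O(n\log^2n)$ time, $(k,n-k)$ MAX-PARTITION in $O(n^2)$ time, and MAX-CUT in $O(n^3)$ time.
\end{theorem}

\begin{proof}
By adding edges of length zero and deleting subtrees without points, we may assume that the tree is rooted, each vertex has at most two children, and the leaves are the $n$ points. Let $n_v$ be the number of points below $v$. Let $w_v$ be the length of the edge above $v$, with $w_v=0$ at the root. If $p$ points below $v$ are red, this edge contributes $w_v\varphi_v(p)$, where
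\[
\varphi_v(p)=p(n-k-n_v+p)+(n_v-p)(k-p)=2p^2+(n-2k-2n_v)p+kn_v .
\]
For $0\le p\le n_v$ and a vertex with two children $v_1,v_2$, let
\[
f_v(p)=w_v\varphi_v(p)+\operatorname*{opt}_{p_1+p_2=p}\bigl(f_{v_1}(p_1)+f_{v_2}(p_2)\bigr).
\]
With one child the last term is $f_{v_1}(p)$, and at a leaf it is zero. The answer is $f_{\rm root}(k)$. The work at a vertex with two children is $O(n_{v_1}n_{v_2})$. These products sum to $\binom n2$, because two leaves have one lowest common ancestor. This gives $O(n^2)$ time for one $k$, and $O(n^3)$ time for MAX-CUT.

For minimization, $f_v$ is convex by induction. Its nondecreasing list of increments is obtained by merging the lists of the children and then adding $w_v(4p-2+n-2k-2n_v)$ to the $p$-th entry. Label each entry with the leaf at which it was created, and preserve the order of both lists when merging. Then the first $p$ labels attain $f_v(p)$. Keep each list in a balanced search tree with subtree sizes, in which an affine function of the rank is added lazily. Merge by inserting the shorter list into the longer one. Each entry is inserted $O(\log n)$ times, and each insertion takes $O(\log n)$ time.
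\end{proof}

The $(\min,+)$-convolution of two sequences $a,b$ of $n$ integers in $[-W,W]$ has the entries $\min_{i+j=s}(a_i+b_j)$. A running time is \emph{truly subquadratic} if it is $O(n^{2-\varepsilon}\operatorname{polylog}W)$ for some $\varepsilon>0$. By \cite[Theorem 7]{CMWW}, the convolution can be computed in truly subquadratic time if one can test in such time whether three given sequences satisfy $a_i+b_j\le c_{i+j}$ for all valid $i,j$. Reductions from convolution are known for ordinary edge bisection in weighted trees; see~\cite{HKS}. In our setting the sequences have to be encoded in the positions of the points.

\begin{theorem}\label{th:conv}
Consider tree metrics with integer edge lengths. A truly subquadratic algorithm for MAX-BISECTION on trees with four leaves, or for MAX-CUT on general trees, yields one for $(\min,+)$-convolution.
\end{theorem}

\begin{proof}
Index $a,b,c$ by $0,\dots,K$. Put $f_1(p)=-a_p$, $f_2(p)=-b_p$ and $f_3(p)=c_{K-p}$. The test asks whether
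\[
\mu=\min_{p_1+p_2+p_3=K}\bigl(f_1(p_1)+f_2(p_2)+f_3(p_3)\bigr)
\]
is nonnegative. We show how to compute $\mu$. Shifting each sequence and renaming $W$, we may assume that $f_s(0)=0$, $|f_s|\le W$ and $W\ge1$.

Take four paths, called legs, with a common end. Let $\Lambda=8KW$, and for $s=1,2,3$ put
\[
R_s(p)=\frac{\Lambda p+f_s(p)}{2K-p}\qquad(0\le p\le K).
\]
The second differences of $p/(2K-p)$ are at least $1/(2K^2)$, and those of $f_s(p)/(2K-p)$ are at least $-4W/K$. So $R_s$ is convex, and $R_s(1)>R_s(0)=0$. On leg $s$, place points at the nondecreasing depths $R_s(p)-R_s(p-1)$ for $p=1,\dots,K$, and $K$ more points at the last of these depths. On the fourth leg place $4K$ points at depth $\Lambda K+3W+1$. Thus $n=10K$.

Define the \emph{loss} of a bisection as the sum, over all separated pairs on a common leg, of the smaller of their two depths. The value of the bisection is $n/2$ times the sum of all depths, minus twice the loss.

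Suppose that leg $s\le3$ has $p\le K$ red points. Its loss is the integral, over all depths, of the number of separated pairs lying deeper. We claim that this number is minimized at every depth when the $p$ shallowest points are red. Let $z$ points lie above the given depth. For $z\ge p$ this coloring gives zero. For $z<p$ the number is $y(2K-z-y)$, where $y\in[p-z,p]$ counts the deeper red points. This is concave in $y$, and its value at $p$ exceeds its value at $p-z$ by $z(2K-2p)\ge0$. The claim follows. So the least loss on the leg is $(2K-p)R_s(p)=\Lambda p+f_s(p)$.

If the fourth leg has one color, say red, then the other legs have $K$ red points in total. The least loss is then $\Lambda K+\mu\le\Lambda K+3W$. Splitting the fourth leg loses more. Hence the value of a maximum bisection determines $\mu$.

To obtain integers, replace each depth $y$ by $\lfloor n^2y\rfloor$. After division by $n^2$, every loss has changed by at most $1/4$, so the integer $\mu$ can still be recovered. All numbers are polynomial in $K$ and $W$.

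For MAX-CUT, move each point to the end of its own new pendant edge of length $R$, where $R$ exceeds the sum of all distances. This adds $2Rk(n-k)$ to every cut with $k$ red points, and so forces a bisection.
\end{proof}

The four legs embed isometrically as the coordinate half-axes of the $L_1$ plane. So the conclusion also holds for MAX-BISECTION of integer points in that plane.

\section{Graphs of Bounded Treewidth}

A \emph{theta graph} consists of two poles $u,v$ joined by internally disjoint paths. It has treewidth at most two. Let $\ell_i$ be the length of the $i$-th path, and let $\ell=d(u,v)$. We assign the poles to the first path. A vertex $x$ of the $i$-th path has a position $z_x\in[-\ell_i/2,\ell_i/2]$, measured from the midpoint towards $v$. Put
\[
\rho_x=\tfrac12\bigl(d(x,u)+d(x,v)\bigr),\qquad c_x=\tfrac12\bigl(d(x,u)-d(x,v)\bigr).
\]
Then $c_x$ is the number nearest to $z_x$ in $[-\ell/2,\ell/2]$. Since a route can leave a path only through a pole,
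\begin{equation}\label{eq:theta}
d(x,y)=\begin{cases}
\min\bigl(|z_x-z_y|,\ \ell_i+\ell-|z_x-z_y|\bigr)&\text{if $x,y$ are on the $i$-th path,}\\
\rho_x+\rho_y-|c_x+c_y|&\text{if they are on different paths.}
\end{cases}
\end{equation}
The next lemma lets us sweep such a graph in the way that~\cite{KLS} sweeps the line.

\begin{lemma}\label{lem:tracks}
The vertices of a theta graph with $t$ paths can be linearly ordered and divided into at most $4t$ \emph{tracks} so that $d(x,y)=a_J(x)+b_I(y)$ whenever a vertex $x$ of track $I$ precedes a vertex $y$ of track $J$. The order, the tracks and the numbers $a_J(x)$, $b_I(y)$ are computable in polynomial time.
\end{lemma}

\begin{proof}
Cut the $i$-th path at the positions $-\ell/2$, $0$ and $\ell/2$ into two inner and two outer tracks. Let $\kappa_x=|z_x|$ on the inner tracks, $\kappa_x=z_x$ on the left outer track, and $\kappa_x=z_x-(\ell_i+\ell)/2$ on the right outer track. Order the vertices by $\kappa$. By (\ref{eq:theta}), the distance $d(x,y)$ equals
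\begin{itemize}
\item $|\kappa_x-\kappa_y|$ within one track;
\item $(\ell_i+\ell)/2-|\kappa_x-\kappa_y|$ between the two outer tracks of the $i$-th path;
\item $\rho_x+\rho_y-|\kappa_x-\kappa_y|$ between a left and a right inner track of different paths.
\end{itemize}
For any other two tracks of one path, the distance is $|z_x-z_y|$, and $z_x-z_y$ does not change sign. For any other two tracks of different paths, $c_x+c_y$ does not change sign. In every case the two tracks and the order determine the sign inside the absolute value. The distance is then a term depending on $x$ plus a term depending on $y$.
\end{proof}

\begin{theorem}\label{th:theta}
Suppose that every block of the graph is an edge or a theta graph with at most $t$ paths. Then MAX-CUT, $(k,n-k)$ MAX-PARTITION and $(k,n-k)$ MIN-PARTITION are solvable in $n^{O(t)}$ time. In particular, they are polynomial on cacti, where $t=2$.
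\end{theorem}

\begin{proof}
Fix $k$ and root the graph at a vertex. Each point reaches a block $Q$ through a unique vertex, its \emph{gate} in $Q$. The distance between two points is the sum, over all blocks, of the distances between their gates. Let $p_x$ and $q_x$ count the red and blue points with gate $x$; their sum is known in advance. Then $Q$ contributes $\sum(p_xq_y+q_xp_y)\,d(x,y)$, summed over its pairs of vertices.

We process the blocks bottom up. Let $o$ be the vertex of $Q$ on the side of the root. For each value of $\sum_{x\ne o}p_x=k-p_o$, we compute the optimal total contribution of $Q$ and of the blocks below its other vertices. For $x\ne o$, the optimal contribution below $x$ as a function of $p_x$ is obtained by combining the tables of the child blocks and the points at $x$, as in Theorem~\ref{th:tree}.

Enumerate $p_o$ and the total number of red points in each track of $Q$, these totals summing to $k$. Scan the vertices in the order of Lemma~\ref{lem:tracks}, choosing each $p_x$ in turn. The state is the number of red points scanned so far in each track, and at the end it must equal the enumerated totals. The coefficient of $a_J(x)$ in the contribution of $Q$ depends only on $p_x$ and on the numbers of red and blue points after $x$ in track $J$. The coefficient of $b_I(x)$ depends only on $p_x$ and on those numbers before $x$ in track $I$. All of these are determined by the state and the totals. So the scan is a dynamic program with $n^{O(t)}$ states and transitions. For MAX-CUT we try all $k$.
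\end{proof}

The bound on the number of paths cannot be dropped unless P${}={}$NP. Both reductions below start from maximum cut in unweighted graphs, which is NP-hard~\cite{GJS}.

\begin{theorem}\label{th:maxhard}
MAX-CUT and MAX-BISECTION are NP-hard in the metrics of theta graphs with polynomially bounded integer edge lengths, and hence in metrics of treewidth two.
\end{theorem}

\begin{proof}
Let $G$ have $m$ vertices and edges numbered $1,\dots,E$. After doubling the number of vertices by adding isolated ones, we may assume that some maximum cut of $G$ is a bisection. Put $q=4E$, $n=mq$, $\Gamma=3E+1$ and $L=n^2\Gamma$. Take a theta graph with one path of length $2L$ for each vertex of $G$. On every path, place two points at each position $\pm3e$, for $e=1,\dots,E$. Then, for each edge $e=yy'$ with $y<y'$, move the two points at $3e$ on path $y$ to $3e\pm1$, and the two points at $-3e$ on path $y'$ to $-3e\pm1$.

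By (\ref{eq:theta}), points at positions $z,z'$ have distance $|z-z'|$ on a common path, and $2L-|z+z'|$ otherwise. Consider a cut with $k$ red points, $p_y$ of them on path $y$. Its value differs by at most $2\Gamma\cdot n^2/4=L/2$ from
\[
2L\Bigl(k(n-k)-\sum_yp_y(q-p_y)\Bigr).
\]
So in an optimal solution of either problem, half of the paths are entirely red and the others entirely blue.

Let $\mathbf 1_z$ be the unit mass at $z$, and let $\xi_z=\mathbf 1_{z-1}-2\cdot\mathbf 1_z+\mathbf 1_{z+1}$. The points on path $y$ form the measure $\nu+\eta_y$. Here $\nu$ is the common initial placement, and $\eta_y$ is the sum of $\xi_z$ over the positions $z$ whose points were moved. Define a bilinear form by $\langle\mathbf 1_z,\mathbf 1_{z'}\rangle=|z+z'|$. With $s=z+z'$,
\[
\langle\xi_z,\xi_{z'}\rangle=|s-2|-4|s-1|+6|s|-4|s+1|+|s+2| .
\]
This is $-4$ for $s=0$, and it is $0$ for every other multiple of $3$. Thus, for $y\ne y'$, the number $\langle\eta_y,\eta_{y'}\rangle$ is $-4$ if $yy'$ is an edge and $0$ otherwise. The total distance between the points of the two paths is therefore
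\[
2Lq^2-\langle\nu,\nu\rangle-\langle\nu,\eta_y\rangle-\langle\nu,\eta_{y'}\rangle+4\,[\,yy'\text{ is an edge}\,].
\]
In a bisection of the paths, each path is separated from exactly $m/2$ others. So the value is a constant plus four times the number of cut edges of $G$.
\end{proof}

For the minimization problems, an algorithm running in $n^{O(w^2)}$ time on graphs of treewidth $w$ is sketched in the preprint~\cite[Theorem 2]{KLS2}. By our last theorem, that bound cannot hold unless P${}={}$NP.

\begin{theorem}\label{th:minhard}
MIN-BISECTION is NP-hard in the metrics of graphs of treewidth at most five with polynomially bounded integer edge lengths.
\end{theorem}

\begin{proof}
Number the vertices and the $E$ edges of a graph $G$ by positive integers. Replace each edge $e=vv'$ by a path $v,(v,e),(v',e),v'$, and call the result $G'$. The maximum cut of $G'$ exceeds that of $G$ by $2E$. For each vertex $y$ of $G'$, create two points $y_0,y_1$ with vectors $c(y_i)\in\mathbb Z^2$:
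\[
c(y_i)=\begin{cases}
(2v+i,\ 0)&\text{if }y=v,\\
(-2v-1+i,\ 2e+i)&\text{if $y=(v,e)$ and $v$ is the smaller end of $e$,}\\
(-2v-1+i,\ -2e-1+i)&\text{if $y=(v,e)$ and $v$ is the larger end of $e$.}
\end{cases}
\]
Let $n$ be the number of points, $\Gamma=\max\|c(y_i)\|_1$ and $L=n^2\Gamma$. Join $y_0$ to $y_1$ by an edge of length $2$. Add four vertices $\sigma\in\{-1,1\}^2$ that carry no points, and join every $y_i$ to every $\sigma$ by an edge of length $L+\sigma\cdot c(y_i)$. Deleting these four vertices leaves a matching, so the treewidth is at most five.

Since $\|c(y_0)-c(y_1)\|_1\le2$, a matching edge never shortens a route to $\sigma$. A route between points through two of the added vertices has length at least $4(L-\Gamma)>2L$. Hence $d(y_0,y_1)=2$, and
\[
d(y_i,y'_j)=2L-\|c(y_i)+c(y'_j)\|_1\qquad(y\ne y').
\]
A bisection that splits $N$ of the pairs $\{y_0,y_1\}$ has value within $L/2$ of $2L(n^2/4-N)$. So a minimum bisection splits all pairs.

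Put $s_y=1$ if $y_0$ is red, and $s_y=-1$ otherwise. Two pairs $y\ne y'$ contribute a constant plus
\[
\tfrac12s_ys_{y'}\bigl(d(y_0,y'_1)+d(y_1,y'_0)-d(y_0,y'_0)-d(y_1,y'_1)\bigr).
\]
A coordinate of $c(y_i)+c(y'_j)$ that equals $i+j-1$ adds $2$ to the expression in parentheses. Every other coordinate is affine in $(i,j)\in\{0,1\}^2$ and does not change sign, so it adds $0$. The first case occurs in exactly one coordinate if $yy'$ is an edge of $G'$, and in no coordinate otherwise. The value is therefore a constant plus $\sum s_ys_{y'}$ over the edges of $G'$. It is minimized exactly by the maximum cuts of $G'$.
\end{proof}

\section{Final Remarks}

The complexity of MAX-CUT on the line is now determined up to a constant factor in both models considered. We do not know whether MAX-$r$-CUT on the line can be solved in nearly quadratic time for every fixed $r$. For MAX-CUT in tree metrics, a gap remains between the cubic algorithm and the reduction from convolution. It would also be interesting to find the least treewidth at which MIN-BISECTION becomes NP-hard.

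\end{document}
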